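# One Braking Distance Instead of Two: Asymptotically Optimal Sensing for Double-Integrator Agents among Unknown Obstacles in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized contingency MPC of Studt and Schildbach requires every agent to sense twice the largest braking distance. This paper determines how far that range can be reduced for exactly modeled double integrators with radius $r$, acceleration bound $a$ and speed bound $V\gg\sqrt{ar}$. The agents move among unknown static obstacles in dimension $d\ge2$, share a clock and a coordinate frame, and sample with period at most $\sqrt{r/a}$. An agent that senses nothing must apply its nominal input. A state-only safety filter is constructed under which any number of agents avoid collisions, although each senses only its own current braking distance plus a margin of order $V\sqrt{r/a}$, up to one logarithm. Detection need not be mutual. A pursuit argument with two agents and a wall shows that every filter needs a margin of order $V\sqrt{r/a}$. On a line, the factor two cannot be reduced. The guarantees concern safety and stopping, not arrival at a goal.

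## I. Introduction

An agent that cannot communicate has to detect a conflict while there is still time to resolve it. Against static obstacles, about one braking distance is enough, see, e.g., [7]. Against oncoming agents, the usual requirement is two, because both parties need room to stop.

Reactive methods such as velocity obstacles [8] resolve conflicts by steering. For a single small obstacle, steering needs a distance that is only linear in the speed [9]. This observation gives no guarantee for a fleet. Many agents may converge on one point, and every swerve uses acceleration that may be needed to stop before a wall.

Contingency methods obtain fleet-level guarantees by reserving a fallback maneuver for each agent [2], [3]. With communication, R3R uses a range of three planning radii [5], and safety envelopes allow plug-and-play operation at any time [6]. Without communication, Studt and Schildbach [1] prove recursive feasibility and collision avoidance for $R_{\rm sense}\ge2R_{\max}$, where $R_{\max}$ bounds the extent of a stopping maneuver. They assume that agents with overlapping generated safe sets detect each other. A recent safety filter for environments with obstacles keeps the same range condition [4].

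This paper shows that, for fast double integrators outside a single lane, neither the factor two nor this mutual detection is needed. Agents brake when something comes close, and the slower agent of a conflicting pair steps aside. Prioritized planning [10] and the sequential choice of accelerations with braking as the default [11] are established ideas. The new ingredient is a counting argument showing that an evasive input always exists and that fast agents rarely need one.

Let $\Lambda:=V/\sqrt{ar}$ be large. Under Assumptions 1–3 below, the contributions are:

- **C1** A memory-free, state-only filter for any number of agents in dimension $d\ge2$. An agent with speed $w$ senses up to $w^2/(2a)+\sigma$, where $\sigma=O\big(V\sqrt{r/a}\,(\ln\Lambda)^{1/(d-1)}\big)$.
- **C2** The optimal common sensing radius among unknown obstacles, which is $(1+o(1))R_{\max}$ for $d\ge2$. The factor two remains necessary for $d=1$, and for translation-invariant safe-set generators under the detection assumption of [1].
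- **C3** The lower bound $\sigma=\Omega(V\sqrt{r/a})$ for all filters, with arbitrary memory.
- **C4** A proof that sensing the braking distance plus any fixed reaction time and fixed clearance is unsafe for large $V$.

## II. Preliminaries and Problem Statement

### A. Notation and Agent Model

Agent $i$ has position $p_i\in\mathbb R^d$, velocity $v_i$ and speed $w_i:=\|v_i\|$, with
$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad \|u_i\|\le a,\qquad w_i\le V.$$
Inputs are constant over sampling periods of length $T$. They are *admissible* if they respect both bounds.

The body of agent $i$ is the closed ball $\mathbb B(p_i,r)$. The obstacles form a closed set $\mathcal O$ that is not known in advance. A *collision* is a contact between two bodies, or between a body and $\mathcal O$, at any real time. For this model, the generator used in the example of [1] gives $R_{\max}=r+VT+V^2/(2a)$.

### B. Standing Assumptions

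**Assumption 1 (Exact model and timing).** The dynamics hold exactly, the agents share a clock and a coordinate frame, and $T\le\sqrt{r/a}$.

**Assumption 2 (Speed-dependent sensing).** A *sensing profile* $\rho:[0,V]\to(0,\infty)$ is given. At each sample, agent $i$ measures its own state, the states of the agents centered in $\mathbb B(p_i,\rho(w_i))$, and the part of $\mathcal O$ in this ball. It receives nothing else about its surroundings. It is *isolated* if the ball contains no other center and no obstacle point.

**Assumption 3 (Plug-and-play).** Finitely many agents are active at a time. At any sample, agents may leave, and new agents may join in any state in which they are isolated. Agents present at time $0$ count as joining.

A slow agent may therefore walk into, or join inside, the braking path of a fast agent that it cannot see.

### C. Safety Filters

Each agent has a nominal input, produced for instance by a nominal MPC problem. It is treated as an arbitrary admissible signal.

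**Definition 1 (Safe profile).** A *filter* is a deterministic rule that maps an agent's observations and nominal inputs so far to an admissible input. It must return the nominal input whenever the agent is isolated. A profile is *safe* if some filter avoids all collisions, for all obstacle sets, join and leave events, and nominal inputs.

Enlarging a safe profile keeps it safe, since the extra observations can be ignored. The quantity of interest is
$$\sigma^*:=\inf\{\sigma>0:\ \rho(w)=w^2/(2a)+\sigma\text{ is safe}\}.$$

## III. Decentralized Filter Formulation

### A. Scaling and Alarms

Fix $d\ge2$. The constants $A,B,C_0,K,K',c_0$ depend only on $d$ and are chosen in this order below. Afterwards $\Lambda$ is taken sufficiently large. Implied constants in Sections III–V depend only on $d$, and not on these choices.

Set $\lambda:=c_0(\ln\Lambda)^{-1/(d-1)}\le1/10$. Let $h$ be the least multiple of $T$ with $h\ge2\sqrt{r/a}/\lambda$. In the construction and its analysis, time is measured in units of $h$ and length in units of $ah^2$. Then $a=1$ and $r\le\lambda^2/4$, and the speed bound becomes a number $N\in[\lambda\Lambda/3,\Lambda]$. The intervals $[n,n+1]$ with integer $n$ are called *epochs*.

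Define
$$w_0:=C_0\ln N,\qquad \hat w:=\max\{w,w_0\},\qquad \ell(w):=1+\ln(N/w).$$
The function $w\ell(w)$ increases on $(0,N]$ to the value $N$. For $w\in[w_0,N]$ and large $N$,
$$\ell(w)\le \ln N\le\frac{w}{C_0},\qquad w_0^2\le2C_0\,w\ell(w),\qquad \sum_{k\ge0:\,2^kw_0\le w}2^kw_0\,\ell(2^kw_0)\le4w\ell(w).\tag{1}$$
The *alarm radius* and the sensing profile are
$$\alpha(w):=\tfrac12w^2+K\hat w\ell(\hat w),\qquad \rho(w):=\tfrac12w^2+K'N,\tag{2}$$
with $K'\ge K\ge C_0\ge10$. Hence $\hat w^2/2\le\alpha(w)\le\rho(w)$.

The following terms refer to integer times. Agent $i$ is *alarmed* if $\mathbb B(p_i,\alpha(w_i))$ contains another center or an obstacle point. It is *slow* if $w_i\le1/2$. Agents $i$ and $j$ are *rivals* if
$$\|p_i-p_j+t(v_i-v_j)\|\le5\quad\text{for some }t\in[0,2].$$
Agents are ranked by decreasing speed, with ties broken lexicographically by position. A *superior* of $i$ is a rival ranked above $i$. Every superior $j$ satisfies
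$$\|p_i-p_j\|\le4w_j+5\le5\hat w_j\le\alpha(w_j).\tag{3}$$
In particular, every superior is alarmed.

### B. Contingency Inputs

The *braking input* is $-v_i/\max\{1,w_i\}$. The *swerves* are the inputs
$$u=-\frac{v_i}{\max\{1,2w_i\}}+\zeta,\qquad\zeta\in\mathcal Z_i.$$
Here $\mathcal Z_i$ is a closed axis-parallel cube of side $1/(4\sqrt d)$ with a vertex at $0$. It extends in the positive direction of a coordinate exactly when that coordinate of $\bar p_i:=p_i+v_i/2$ has fractional part below $1/2$.

When held for one epoch, all these inputs are admissible and have two properties.

- **(P1)** If the agent is not slow, its speed drops by at least $1/4$ and never exceeds its initial value.
- **(P2)** If the agent is slow, its new velocity is $\zeta$, with $\zeta=0$ for braking. The point $\bar p_i$ moves by $\zeta$ and stays in its half-open unit grid cell. Over any sequence of such epochs, the agent remains slow and stays in a set of diameter $\sqrt d+1$.

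### C. Clearance Constraints

Let $\theta_i=1$ if agent $i$ is slow and $\theta_i=0$ otherwise. An input $u$ defines the two-epoch prediction
$$y_i(t):=p_i+tv_i+\tfrac12t^2u,\qquad y_i(1+t):=y_i(1)+\big(t-\tfrac12\theta_it^2\big)(v_i+u),\qquad t\in[0,1].$$
Put $\tau:=\sqrt{\lambda/5}$. An input of agent $i$ is *clear* if every superior $j$, with its chosen input, satisfies
$$\|y_i-y_j\|\ge\lambda^2\ \text{ on }[\tau,1],\qquad \|y_i-y_j\|\ge\lambda\ \text{ on }[1,2].\tag{4}$$
The interval $[0,\tau]$ is protected by the preceding decision.

### D. Local Decision Rule

At each integer time, an agent selects its input for the next epoch.

- **(R1)** If it is not alarmed and has no superior, it applies its nominal inputs.
- **(R2)** If it is not alarmed and has a superior, it holds any admissible clear input, for example one of least nominal cost.
- **(R3)** If it is alarmed, it holds the braking input if that is clear, and otherwise the lexicographically first clear swerve.

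An agent that is isolated at a sample inside an epoch applies its nominal inputs for the rest of that epoch. An agent that is isolated at an integer time falls under (R1), by (2) and (3). Nothing is stored from one epoch to the next.

## IV. Traffic Bounds

This section concerns an execution up to any time until which the rule has been defined and followed.

A *free time* of an agent is a sample at which it is isolated, or an integer time at which it is not alarmed. At a free time, its alarm ball contains no other center and no obstacle point. The joining time is free. A *run* is the period from one free time up to the next, if there is one.

For an agent $j$ alarmed at time $n$, let $t_j<n$ be its last free time and $W_j:=\hat w_j(t_j)$. Its run consists of at most one epoch of arbitrary input, followed by contingency inputs. By (P1) and (P2), it becomes slow by time $t_j+6W_j$ if the run lasts that long. Throughout the run,
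$$\hat w_j\le2W_j,\qquad\|p_j-p_j(t_j)\|\le13W_j^2.\tag{5}$$

**Lemma 1 (Packing).** There is $A=A(d)$ with the following property. For every integer time $n$, point $z$, real $t$ and $w\in[w_0,N]$, at most $A\ell(w)$ agents alarmed at time $n$ satisfy
$$\hat w_j\ge w,\qquad\|p_j-z\|\le\hat w_j^2\tag{6}$$
together with $|t_j-t|\le6W_j$. In particular, at most $A\ell(w)$ alarmed agents that are not slow satisfy (6).

*Proof.* The values $W_j$ lie in $[w/2,N]$, so they fall into $O(\ell(w))$ classes $[W,2W)$. Within one class, (5) and (6) confine the times $t_j$ to an interval of length $O(W)$ and the points $p_j(t_j)$ to a ball of radius $O(W^2)$. Cover this region by $O(1)$ cells of duration $W/16$ and diameter $W^2/8$.

Suppose that $j$ and $k$ share a cell and $t_j\le t_k$. Agent $j$ has speed at most $4W$, so their distance at time $t_k$ is at most $3W^2/8<W_k^2/2$. This is impossible because $t_k$ is free for $k$. Each class thus has $O(1)$ members. For the last statement, take $t=n$. ∎

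**Lemma 2 (Swerves are rare).** Let $B:=10^4A$ and $C_0\ge600(2B+1)$. For every $w\in[w_0,N]$, an agent swerves under (R3) at most $B\ell(w)$ times per run at speeds in $[w,2w)$.

*Proof.* Assume inductively that the bound holds for the decisions made before time $n$. Set $\varepsilon:=1/100$.

*Step 1: superiors have large relative velocity.* Let $i$ be alarmed at a time $m\le n$, with speed $w\ge w_0$ and a superior $j$. The claim is
$$\|v_i(m)-v_j(m)\|\ge\varepsilon w.\tag{7}$$

For $k\in\{i,j\}$ and $t\in[t_k,m]$, put $\omega_k:=v_k(m)/w_k(m)$ and $S_k(t):=w_k(m)+m-t$. Uninterrupted braking would give $v_k(t)=S_k(t)\omega_k$. The exceptions are the swerve epochs and the initial piece of the run, which has length at most one.

Assign to each swerve epoch its initial speed $x$, and to the initial piece its final speed $x$. All these speeds are at least $w$. The induction hypothesis, summed over dyadic speed ranges, gives
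$$\Sigma:=\sum\frac1x\le\frac{(2B+1)\ell(w)}{w}\le\frac\varepsilon6.$$
Each exceptional interval turns the heading by at most $2/x$ and changes $S_k-w_k$ by at most $2$. Those that meet $[t,m]$ have $x\le2S_k(t)$, so there are at most $2\Sigma S_k(t)$ of them. Therefore
$$\|v_k(t)-S_k(t)\omega_k\|\le6\Sigma S_k(t)\le\varepsilon S_k(t).\tag{8}$$

If (7) fails, then $\|\omega_i-\omega_j\|\le2\varepsilon$. By (8), $\|v_i-v_j\|\le5\varepsilon S_i$ on $[t_0,m]$, where $t_0:=\max\{t_i,t_j\}$. As rivals, the agents are within $5+2\varepsilon w$ at time $m$. At time $t_0$ they are therefore within
$$5+2\varepsilon w+\tfrac52\varepsilon S_i(t_0)^2\le\tfrac14S_i(t_0)^2.$$
Both have speed at least $(1-\varepsilon)S_i(t_0)$ at that time, so each lies in the other's alarm ball. But $t_0$ is free for one of them. This proves (7).

*Step 2: one superior causes few swerves.* Now fix $w$ and a run of agent $i$. By (P1), its alarmed times up to $n$ with speed in $[w,2w)$ span at most $4w$. Split them into at most $1601$ blocks, each spanning at most $w/400$.

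Let $j$ be a superior at times $m<m'$ of one block. Let $g\ge\varepsilon w$ be the relative speed at time $m$, and let $X$ be the component of the relative position along that relative velocity. Then $\dot X\ge g/2$ on $[m,m']$. Rivalry gives $X(m)\ge-5-2g$ and $X(m')\le5$. Hence $m'-m\le4+20/g\le5$, so $j$ is a superior at most six times in the block.

*Step 3: a block has few superiors.* Let the block begin at $m_0$, and let $j$ be a superior at one of its times. Then $w\le2W_j$.

If $t_j\ge m_0$, then (3) and (5) bound the distance between $i$ and $j$ at time $t_j$ by
$$10W_j+6W_j\cdot W_j/200<W_j^2/2,$$
which is impossible. So $j$ is already alarmed at $m_0$, with speed $x\ge w$. Its distance from $p_i(m_0)$ at that time is at most $5x+3x\cdot w/400\le x^2$. By Lemma 1, there are at most $A\ell(w)$ such agents.

A swerve requires a superior, so the total is at most $1601\cdot6A\ell(w)\le B\ell(w)$. ∎

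**Lemma 3 (Confinement).** Let $K$ be sufficiently large. During a run that begins with speed $w$, the agent stays within $\alpha(w)-4w_0^2$ of its initial position.

*Proof.* The displacement has five parts.

1. The initial piece covers at most $w+1$ and ends with speed at most $w+1$.
2. A braking epoch that starts at speed at least $w_0$ covers exactly the decrease of $\|v\|^2/2$. These epochs cover at most $(w+1)^2/2$ in total.
3. Swerves at speeds of at least $w_0$ cover $O(B\hat w\ell(\hat w))$, by Lemma 2 and (1).
4. Epochs that start at speeds in $(1/2,w_0)$ cover at most $4w_0^2$, by (P1).
5. Slow epochs displace the agent by at most $\sqrt d+1$, by (P2).

By (1), the sum of these parts and $4w_0^2$ is at most $w^2/2+O\big((B+C_0)\hat w\ell(\hat w)\big)$. Choose $K$ accordingly. ∎

**Lemma 4 (Crowding).** For every $z$ and $w\in[w_0,N]$, at most $2A\ell(w)$ alarmed agents satisfy (6).

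*Proof.* By Lemma 1, only the slow agents remain to be counted. They lie within $w_0^2$ of $z$. Let $k$ be one of them with the latest free time $t_k$, and let $j$ be another.

At time $t_k$, agent $j$ was outside the alarm ball of $k$. By Lemma 3, it is now at least $2w_0^2$ inside that same ball. It has thus moved by more than $\sqrt d+1$ since $t_k$, and (P2) forces $t_k\le t_j+6W_j$. Lemma 1 with $t=t_k$ now applies to all these slow agents. ∎

## V. Closed-loop Guarantees

### A. Recursive Feasibility and Collision Avoidance

**Lemma 5 (Forbidden inputs).** Let $y:I\to\mathbb R^d$ and $\psi:I\to[\psi_0,\infty)$ be polynomials of degree at most two on an interval $I$, with $\psi_0>0$. Suppose $\eta:=\delta/\psi_0\in(0,1]$. Then the set of $\zeta\in[-1,1]^d$ with $\|y(t)+\psi(t)\zeta\|<\delta$ for some $t\in I$ has volume $O(\eta^{d-1})$.

*Proof.* Such a $\zeta$ lies within $\eta$ of the curve $-y/\psi$. The derivative of each coordinate of this curve has a numerator of degree at most two. The curve therefore splits into at most $2d+1$ arcs that are monotone in every coordinate. Inside $[-2,2]^d$, each arc visits $O(1/\eta)$ cells of a grid of mesh $\eta$. The $\eta$-neighborhood of a cell has volume $O(\eta^d)$. ∎

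**Theorem 1 (Recursive feasibility).** Suppose that Assumptions 1–3 hold and $d\ge2$. Let $K'\ge80A$, let $c_0$ be sufficiently small, and let $\Lambda$ be sufficiently large. Then, at every integer time, each agent can compute the inputs of its superiors from the states it currently senses, and it has a clear swerve.

*Proof.* Suppose that the rule has been followed before time $n$. The positions at time $n$ are distinct by the separation argument in Theorem 2, which uses only earlier decisions. The ranking is therefore well defined.

*Locality.* Consider a chain $i=j_0,j_1,j_2,\dots$ in which each agent is a superior of the preceding one. All members after $j_0$ are alarmed. For $w=2^kw_0$, those with $\hat w_j\in[w,2w)$ are consecutive, and by (3) each lies within $10w$ of its predecessor.

If there were more than $2A\ell(w)$ of them, the first $\lfloor2A\ell(w)\rfloor+1$ would lie within $20Aw\ell(w)\le w^2$ of one point. This contradicts Lemma 4. Summing over $k$ with (1), the whole chain lies within $80AN$ of $p_i$.

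Agent $i$ therefore senses all members of all such chains. They follow (R3), which depends only on their own states and on the states and inputs of their superiors. Agent $i$ can evaluate these inputs in order of rank.

*Feasibility.* By (3) and Lemma 4, agent $i$ has at most $2A\ln N$ superiors. For a swerve, $y_i-y_j$ has the form required by Lemma 5 on both intervals in (4). The coefficient of $\zeta$ is at least $\lambda/10$ on $[\tau,1]$ and at least $1/2$ on $[1,2]$.

Each superior thus forbids a volume $O(\lambda^{d-1})$. The total is $O(Ac_0^{d-1})$, which is less than the volume of $\mathcal Z_i$ for small $c_0$. The clear swerves form a nonempty compact set, so (R2) and (R3) are well defined. ∎

**Theorem 2 (Collision avoidance).** For every $d\ge2$ there are $C$ and $\Lambda_0$ such that, under Assumptions 1–3 and for $\Lambda\ge\Lambda_0$, the profile
$$\rho(w)=\frac{w^2}{2a}+C\,V\sqrt{\frac ra}\,(\ln\Lambda)^{1/(d-1)}$$
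is safe. The constants do not depend on the number of agents or on the obstacles.

*Proof.* In the original units, the margin in (2) is $K'Vh\le3K'V\sqrt{r/a}/\lambda$. It suffices to show that the filter avoids collisions under (2).

By Lemma 3, every center stays at distance at least $4w_0^2>r$ from $\mathcal O$.

Let $i$ and $j$ be active at time $t$, and choose an integer $n\ge-1$ with $t\in[n+\tau,n+1+\tau]$. Suppose first that one of them was isolated at a sample in $[n,t]$ at which both were active. Then their distance at time $t$ is at least $(K'-4)N$. This case includes all joins.

Otherwise, both were active at time $n$. If they were not rivals, each has since deviated from constant-velocity motion by at most $2$, so their distance is at least $1$.

If they were rivals, they held inputs satisfying (4). For $t\le n+1$ the predictions are exact, and the distance is at least $\lambda^2$. After time $n+1$, each predicted acceleration has norm at most $3/2$. Each agent therefore deviates from its prediction by at most $\frac54\tau^2=\lambda/4$, whatever input it selects next. The distance is at least $\lambda/2\ge\lambda^2$.

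In every case, the distance is at least $\lambda^2>2r$. ∎

**Corollary 1 (Half the common radius).** Under the assumptions of Theorem 2, plug-and-play operation is safe with a constant sensing radius
$$R_{\rm sense}=\big(1+O(\Lambda^{-1}\ln\Lambda)\big)R_{\max}.$$

*Proof.* Use the constant profile $\rho(V)$, and note that $V\sqrt{r/a}=\Lambda^{-1}V^2/a$. ∎

### B. Convergence to Rest

**Proposition 1 (Stopping).** In the setting of Theorem 2, suppose that after some time no agent joins and no agent has a free time. Then all remaining agents come to rest in finite time.

*Proof.* By (P1) and (P2), all agents are slow at some integer time $n$. Their predictions are pairwise at least $\lambda$ apart on $[1,2]$. For rivals this is (4). For other pairs it holds because each prediction stays within $2$ of constant-velocity motion.

At time $n+1$, braking reproduces the second epoch of these predictions and is stationary afterwards. By induction down the ranking, braking is clear for every agent. All agents are at rest at time $n+2$, at mutual distances of at least $\lambda$, so zero input remains clear. ∎

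## VI. Lower Bounds

### A. Walls, Lanes and Disjoint Safe Sets

The following elementary bounds fix the leading term. The standard basis vectors are denoted by $e_1,\dots,e_d$.

**Proposition 2.** Suppose that Assumptions 1–3 hold.

1. Every safe profile satisfies $\rho(w)\ge w^2/(2a)$.
2. If $d=1$, every safe profile satisfies $\rho(V)\ge V^2/a$.
3. Let $\Gamma(p,v)=p+\Gamma(0,v)$ be a safe-set generator whose sets contain the body along a stopping maneuver. If agents with overlapping generated sets are always within distance $R_{\rm sense}$, then $R_{\rm sense}\ge V^2/a$.

*Proof.* Whatever its input, an agent with speed $w$ advances by at least $w^2/(2a)$ along its initial direction in time $w/a$. For item 1, place a wall just outside its range. For item 2, let two agents join head-on at speed $V$, just outside each other's range.

For item 3, the sets $\Gamma(0,Ve_1)$ and $\Gamma(0,-Ve_1)$ contain points $y$ and $y'$ with $e_1^\top(y-y')\ge V^2/a$. The sets generated at $(0,Ve_1)$ and $(y-y',-Ve_1)$ both contain $y$. ∎

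### B. Necessity of the Margin

Theorem 2 asks even a stationary agent to look out to a distance that grows with $V$. The next result explains why. A slow agent can step into the path of a fast one without seeing it, and the fast one cannot afford to evade it.

The proof uses no joins after time $0$. Its last phase uses the classical device of copying the evader's input [12], in a setting reminiscent of the suicidal pedestrian game [13].

**Theorem 3 (Two agents and a wall).** There are absolute constants $c>0$ and $\Lambda_1$ with the following property. Under Assumptions 1–3, with $d\ge2$ and $\Lambda\ge\Lambda_1$, no profile satisfying
$$\rho(w)\le\min\Big\{\frac{w^2}{2a}+c\,r\Lambda^{3/2},\ \ \frac{w^2}{a}+c\,r\Lambda\Big\}\quad\text{for all }w\in[0,V]\tag{9}$$
is safe.

*Proof.* Use units with $a=r=1$, so that $V=\Lambda$ and $T\le1$. Fix a small $c$, let $V\to\infty$, and suppose that a safe filter exists.

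Agent 1 starts at the origin with velocity $Ve_1$ and has nominal input zero. The obstacle is the half-space $e_1^\top p\ge V^2/2+cV^{3/2}+1$.

The nominal input of agent 2 is defined sample by sample. It may depend on the current input of agent 1, because that input is determined by the history. If a prescribed input is inadmissible, or agent 2 ceases to be isolated, its nominal input is zero from then on. This defines an execution, which is collision-free by assumption. The estimates below show that the prescription is followed until a collision is unavoidable.

*The budget of agent 1.* Let $g:=u_1+e_1$ be its deviation from full braking. Since $\|u_1\|\le1$, one has $\|g\|^2\le2e_1^\top g$. Avoiding the wall at time $V$ requires
$$\int_0^V(V-t)\,e_1^\top g\,dt\le cV^{3/2}.$$
Hence
$$\int_0^{0.95V}\|g\|^2dt\le Q:=40c\sqrt V.\tag{10}$$
On this interval, the Cauchy–Schwarz inequality gives
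$$v_1=(V-t)e_1+O(V^{3/4}),\qquad p_1=(Vt-t^2/2)e_1+O(V^{7/4}).$$

Choose a sample $t^*=0.9V+O(1)$. Define the predicted meeting point
$$z(t):=p_1+(t^*-t)v_1-\tfrac12(t^*-t)^2e_1.$$
Then $\dot z=(t^*-t)g$, so for $0\le s\le t^*$,
$$\int_{t^*-s}^{t^*}\|\dot z\|\,dt\le\sqrt Q\,s^{3/2}.\tag{11}$$

Choose an even multiple $s_0$ of $T$ and an integer $k$ such that
$$0.01\sqrt V\le s_0\le0.03\sqrt V,\qquad 2^ks_0=(0.025+o(1))V.$$
Put $t':=t^*-2^ks_0$ and $t'':=t^*-s_0$.

*Phase 1: entering the path.* Let $b=0.095V+O(1)$ be a multiple of $T$. Agent 2 starts at rest at $z(0)+b(t'-b)e_2$. It accelerates at unit rate to speed $b$, cruises, and brakes at unit rate, stopping at $z(0)$ at time $t'$.

Up to $o(V^2)$, its initial coordinates are $0.495V^2$ and $0.0741V^2$. Its initial distance from agent 1 thus exceeds $0.5005V^2$, so agent 1 is isolated at time $0$.

The wall is at distance $(0.005+o(1))V^2$ from agent 2, whose range is below $0.0046V^2$ by (9). At time $t\le t'$, the first coordinates of the agents differ by
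$$\tfrac12\big((V-t)^2-0.01V^2\big)-o(V^2)\ge\tfrac12(t'-t)^2+0.002V^2.$$
Since $w_2\le t'-t$, this also exceeds the range of agent 2. It is isolated throughout the phase.

*Phase 2: tracking the meeting point.* For $s=2^{k-1}s_0,\dots,2s_0,s_0$, agent 2 uses the interval $[t^*-2s,t^*-s]$ to move from rest to rest to $z(t^*-2s)$. It applies two opposite constant accelerations.

Apply (11) over $[0,t^*]$ for the first move, and over $[t^*-4s,t^*]$ for the others. The endpoints of the move and all later values of $z$ up to time $t^*$ then lie within $\kappa s^2$ of each other, where $\kappa$ is an absolute constant times $\sqrt c$. For small $c$, the acceleration is at most $4\kappa\le1$ and the speed is at most $s/2$.

During the move, $e_1^\top(z-p_1)\ge0.09Vs$ and $s\le0.013V$. The distance between the agents is therefore at least $0.09Vs-\kappa s^2$. This exceeds $s^2/4+cV$, which bounds the range of agent 2 by (9). The wall remains at distance $(0.005+o(1))V^2$. Agent 2 is still isolated.

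*Phase 3: locking on.* Let $\omega$ be the heading of agent 1 at time $t''$, and let $P$ be the orthogonal projection onto $\omega^\perp$. Then $\|Pe_1\|=o(1)$. The lateral offset $q:=P(p_2-p_1)$ satisfies
$$\dot q(t'')=0,\qquad\|q(t'')\|\le2\kappa s_0^2.$$

Call a sampling period *quiet* if $\|g\|\le1/4$, and *loud* otherwise. By (10), the loud periods before time $0.95V$ last at most $16Q$ in total. Agent 2 applies $Pu_1+f$, with $f\perp\omega$, so that $\ddot q=f$. In loud periods it takes $f=0$. In quiet periods $\|Pu_1\|\le1/2$, so any $f$ with $\|f\|\le1/2$ is allowed.

As long as $x:=\sqrt{\|q\|}>1$, it performs the following round. Let $L\le3x$ be the least multiple of $T$ with $L\ge\sqrt2\,x$, and let $f_0:=-q/L^2$. The agent uses $f=f_0$ for $L$ units of quiet time, and then $f=-f_0$ for another $L$ units of quiet time.

At the end of the round, $\dot q=0$. The displacement during quiet time cancels the old offset exactly. If the round contains loud time $J$, that time adds at most $xJ$, because $\|\dot q\|\le x$. The next value of $x$ is therefore at most
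$$\sqrt{xJ}\le(x+J)/2.$$
Summing this inequality bounds the sum of the values $x$ by $2x_0+16Q$, where $x_0\le\sqrt{2\kappa}\,s_0$. The rounds thus last at most $12x_0+112Q$, which is at most $s_0/2$ for small $c$. Afterwards agent 2 uses $f=0$, which keeps $\|q\|\le1$ and $\dot q=0$.

*Collision.* On $[t'',t''+2s_0]$, agent 2 has speed at most $2s_0$. By (9), its range is at most $4s_0^2+cV\le0.004V$.

The gap $\omega^\top(p_2-p_1)$ starts at $(0.1+o(1))Vs_0$ and decreases at the rate $(0.1+o(1))V$. It reaches $0.004V$ at time $t''+(1+o(1))s_0$, after the rounds have ended. Agent 2 is isolated at all earlier samples.

From that moment, constant velocities would close the gap within time $0.05$. No inputs can change the relative position by more than $0.05^2$ in that time. The centers come within $1.0025<2$ of each other, which is a collision. ∎

**Corollary 2 (Optimal margin).** Under Assumptions 1–3, for $d\ge2$ and large $\Lambda$,
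$$c\,V\sqrt{r/a}\ \le\ \sigma^*\ \le\ C\,V\sqrt{r/a}\,(\ln\Lambda)^{1/(d-1)}.$$
Moreover, for fixed $a,r,\tau_0,\rho_0$, the profile $w^2/(2a)+\tau_0w+\rho_0$ is unsafe for all large $V$.

*Proof.* Since $r\Lambda=V\sqrt{r/a}$, the first statement follows from Theorems 2 and 3. The second profile satisfies (9) for large $V$, because $\tau_0w\le\tau_0V$ and $\tau_0w\le w^2/(2a)+a\tau_0^2/2$. ∎

The generated radius in the example of [1] is bounded by a profile of the second kind. For fast double integrators, sensing only that generated set is therefore insufficient, while enlarging it by the margin of Theorem 2 is sufficient.

## VII. Conclusion and Discussion

For fast double integrators among unknown obstacles in at least two dimensions, the condition $R_{\rm sense}\ge2R_{\max}$ can be improved asymptotically by a factor of two and no more. Arbitrarily many moving agents add only a lower-order margin to the range that a static wall already requires. That margin is determined up to the factor $(\ln\Lambda)^{1/(d-1)}$. Whether this factor is necessary remains open.

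The results describe a limit and do not replace the controller of [1]. The constants are large, and no improvement is claimed for its intersection example, where $\Lambda\approx3.4$. General nonlinear dynamics and disturbances are not treated. The filter also gives no progress guarantee: agents that stop within $O(r\ln^4\Lambda)$ of one another or of an obstacle may stay there. Combining the reduced range with dense low-speed maneuvering is a natural next step.
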